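\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\texttt{edge\_pushing}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}

\begin{document}

\title{The precision required for the computation of Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hessians obtained by Automatic Differentiation are commonly said to be exact up to machine precision. We examine this claim for Gower and Mello's \ep\ algorithm, by comparing its rounding error with the effect of small relative perturbations of the local derivatives stored on the tape. For gradients, perturbations of the order of the unit roundoff $u$ are known to account for the error. For \ep\ we prove, on every computational graph and every tape, that the error is bounded by the effect of perturbations of size $150\sqrt{Tu}$, where $T$ is the number of updates performed. In the standard model of rounding, no division-free straight-line program can avoid the square root, even for a function of one variable with ten intermediate nodes. Thus \ep\ has the best possible worst-case dependence on $u$, and running it in twice the working precision restores the forward error guarantee enjoyed by gradients. For derivatives of order $d$ we show that the best power of $u$ is exactly $1/d$, and that the reverse mode attains it.
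\end{abstract}

\section{Introduction}

Newton-type methods in nonlinear optimization use the Hessian to compute search directions and to recognize negative curvature. One of the main reasons for obtaining it by Automatic Differentiation (AD) is accuracy. Difference quotients give up a fixed fraction of the available digits, whereas AD has no truncation error and is expected to give up essentially none~\cite{GW}.

For first derivatives this expectation rests on a theorem. Griewank, Kulshreshtha and Walther~\cite{GKW} showed that the forward and reverse modes are backward stable: the computed derivatives are exact for a program whose elementary components have been perturbed at the level of the unit roundoff~$u$. Whatever accuracy is lost can be blamed on the program being differentiated.

Work on second derivatives has concentrated on cost. One may combine Hessian-vector products~\cite{ChrHess} with graph coloring, as the Star and Acyclic methods do~\cite{GTPW}. One may also carry a sparse symmetric matrix backwards along the tape, as in the \ep\ algorithm of Gower and Mello~\cite{GM}, which has been extended to higher orders~\cite{GG,Wang}. As for accuracy, the error of a given run can be estimated by reverse accumulation~\cite{Lin,ChrErr}. The theorem of~\cite{GKW} can also be applied to the gradient program. However, a second derivative uses each local derivative several times, and this argument perturbs each use differently. What it produces need not be the Hessian of any slightly perturbed version of the original program.

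We therefore ask whether \ep\ is as accurate as its tape allows and, if not, how far it can fall short. The answer is that it may lose half of the digits, in the sense that its error may be as large as the effect of perturbing the tape by $\sqrt u$. It never loses more than that, however many cancellations take place along the tape. Moreover, the loss belongs to the problem: every division-free straight-line program for the Hessian suffers it on some tape, and this includes Star, Acyclic and all elimination orders on the computational graph of the gradient. For derivatives of order $d$, both statements hold with $u^{1/d}$ in place of $\sqrt u$.

That forming a matrix $J^TJ$ may square a condition number is classical~\cite{Lau,Hig}, and it suggests that \ep\ can lose digits. It does not suggest that the loss stops there, nor that other methods must share it. The closest impossibility results we know of are those of Demmel, Dumitriu and Holtz~\cite{DDH}, whose model of arithmetic we adopt. They concern small \emph{relative} error, which is already unattainable for $x_1+x_2+x_3$, although that sum is backward stable. Our lower bounds rule out even an error commensurate with the conditioning. Limits on the stability of whole classes of algorithms have also been found for matrix multiplication~\cite{Mil} and tensor decomposition~\cite{BBV}.

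Section~\ref{sec:prelim} fixes the notation and the measure of accuracy. Section~\ref{sec:formula} derives an exact formula for the output of \ep\ in rounded arithmetic, and Section~\ref{sec:upper} turns it into an error bound. The matching lower bound is the subject of Section~\ref{sec:lower}. Derivatives of arbitrary order are treated in Section~\ref{sec:higher}, after which we list some open questions.

\section{Preliminaries: tapes, rounding and sensitivity}\label{sec:prelim}

We use the notation of~\cite{GM}. A function $f\colon\R^n\to\R$ is given by a computational graph with nodes $1-n,\ldots,\ell$. The first $n$ nodes hold the variables, each node $i\ge1$ holds a value $v_i=\phi_i(v_j)_{j\prec i}$ computed from its predecessors, and $f=v_\ell$. By the \emph{tape} we mean the vector $t=(t_e)$ of the local derivatives
\[
c^i_j=\frac{\partial\phi_i}{\partial v_j},\qquad h^i_{jk}=h^i_{kj}=\frac{\partial^2\phi_i}{\partial v_j\partial v_k},\qquad j,k\prec i,
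\]
at the point of evaluation, with one entry $h^i_{jk}$ per unordered pair. The Hessian is a matrix $H(t)$ of polynomials in $t$. Every real vector $t$ is the tape of some program with the given graph, since the $\phi_i$ may be taken to be quadratic. The upper bounds below allow any number of predecessors per node, while the lower bounds use at most two.

The algorithm \ep\ keeps an adjoint $\bar v_j$ for each node and a number $w_{jk}=w_{kj}$ for each unordered pair of nodes. Initially $\bar v_\ell=1$ and everything else is zero. For $i=\ell,\ldots,1$ it performs, for all $j,k<i$, the assignments
\begin{align}
w_{jk}&\leftarrow w_{jk}+c^i_j\,w_{ik}+c^i_k\,w_{ij}+c^i_jc^i_k\,w_{ii}+h^i_{jk}\,\bar v_i,\label{eq:w}\\
\bar v_j&\leftarrow \bar v_j+c^i_j\,\bar v_i.\label{eq:v}
\end{align}
Summands that differentiate $\phi_i$ with respect to a node other than a predecessor are absent. When $j=k$, the two equal summands in (\ref{eq:w}) are merged into $2c^i_jw_{ij}$. The summands are added one at a time, in any order, and those that vanish may be skipped. We write $T$ for the number of additions executed. In exact arithmetic the final matrix $(w_{jk})_{j,k\le0}$ is $H(t)$.

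The tape is regarded as the data of the problem. Arithmetic follows the \emph{standard model}~\cite{Hig,DDH}: the result of each operation is multiplied by its own factor $1+\delta$, about which one knows only that $|\delta|\le u$. We assume $u\le1/20$ and denote the computed Hessian by $\widehat H$.

No method can be held responsible for an error that would result from merely rounding its data. Accordingly, fix a seminorm $\|\cdot\|$ on matrices, such as a matrix norm or the absolute value of one entry, and define the \emph{sensitivity}
\begin{equation}\label{eq:omega}
\omega_t(\eps)=\max\bigl\{\|H(s\circ t)-H(t)\| \;:\; |s_e-1|\le\eps\mbox{ for all }e\bigr\},
\end{equation}
where $(s\circ t)_e=s_et_e$. We say that a method has \emph{exponent} $\rho>0$ if for every graph there is a constant $\gamma$ such that
\begin{equation}\label{eq:exponent}
\|\widehat H-H(t)\|\le \gamma\,\omega_t(\gamma u^\rho)
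\end{equation}
for all sufficiently small $u$, all tapes and all admissible rounding errors, whenever $\|\cdot\|$ is the absolute value of an entry. Informally, such a method makes use of a fraction $\rho$ of the digits on the tape. The same definitions apply to derivatives of other orders.

A backward stable method has exponent $1$. This is the case for the reverse gradient computation~(\ref{eq:v}). Each $c^i_j$ occurs there in a single product, so the rounding errors of that product and of the subsequent additions to $\bar v_j$ can be charged to $c^i_j$. In (\ref{eq:w}), on the other hand, $c^i_j$ multiplies a whole row, with a different error in each position.

\section{Rounding error formula}\label{sec:formula}

Although the errors in (\ref{eq:w}) cannot be charged to individual tape entries, they can be reproduced by \emph{differentiating} with respect to these entries. In this section and the next we write $d$ for the order of the derivative. Here $d=2$, but keeping the letter will let us reuse the arguments in Section~\ref{sec:higher}.

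Index the stored numbers by multisets $K$ of nodes with $1\le|K|\le d$, putting $w_{\{j\}}=\bar v_j$ and $w_{\{j,k\}}=w_{jk}$. Each tape entry $e$ belongs to a node $i(e)$, and is a derivative with respect to a multiset $\alpha(e)$ of predecessors, in which $j$ has multiplicity $\alpha_j(e)$. Call each summand on the right of (\ref{eq:w}) or (\ref{eq:v}), including the first, a \emph{move} at node $i$. A move has the form
\begin{equation}\label{eq:move}
(\mbox{positive integer})\cdot\prod_{e}t_e^{X_e}\cdot w_S .
\end{equation}
Here $X$ is a multiset of tape entries of node $i$, possibly empty. The \emph{source} $S$ consists of $|X|$ copies of $i$ and of a multiset $R$ of nodes smaller than $i$. The index of the number being updated, the \emph{target}, is the multiset $R+\sum_eX_e\,\alpha(e)$. A move at node $i$ is determined by the pair $(X,R)$, and $1\le|X|+|R|\le d$.

A \emph{trajectory} $\tau$ is a sequence of moves, one at each of the nodes $\ell,\ldots,1$, in which the first source is $\{\ell\}$ and each later source is the preceding target. The product of the coefficients of its moves is a positive integer times a monomial $\prod_et_e^{n_e}$, and we call it the weight of $\tau$. Unrolling the recursion shows that $H_{jk}(t)$ is the sum of the weights of the trajectories that end at $\{j,k\}$. These correspond to the tri-parted paths of~\cite{GM}, with the adjoints expanded into paths as well.

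In rounded arithmetic, the computed numbers satisfy the same recursion with each move $\sigma$ multiplied by a factor $1+\theta_\sigma$. Hence
\begin{equation}\label{eq:traj}
\widehat H_{jk}=\sum_{\tau\ \mathrm{ends\ at}\ \{j,k\}}\ \mathrm{weight}(\tau)\prod_{\sigma\in\tau}(1+\theta_\sigma).
\end{equation}
A summand of (\ref{eq:w}) or (\ref{eq:v}) goes through at most two multiplications and four additions, so $|\theta_\sigma|\le(1+u)^6-1\le7u$. We may take $\theta_\sigma=0$ except for the $T$ summands actually added and for the old values to which they are added. Therefore
\begin{equation}\label{eq:Theta}
\Theta:=\sum_\sigma|\theta_\sigma|\le14\,Tu .
\end{equation}

Next we observe that the move made by a trajectory at node $i$ can be read from linear functions of its exponents. These are the \emph{counters} of node $i$:
\begin{equation}\label{eq:counters}
n_e\quad(i(e)=i),\qquad r_j=\sum_{e:\,i(e)>i}\alpha_j(e)\,n_e\quad(j<i),\qquad q=\sum_{e:\,i(e)>i}(|\alpha(e)|-1)\,n_e .
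\end{equation}
Suppose that the move at node $i$ is $(X,R)$. Entries of node $i$ are used by no other move, so $n_e=X_e$. Copies of a node $j<i$ have so far only been added and never removed, so $r_j=R_j$. Finally, each use of an entry $e$ replaces one node by $|\alpha(e)|$ nodes, so $q=|X|+|R|-1$. In particular, \emph{every counter lies between $0$ and $d$ on every trajectory}.

To the move $\sigma=(X,R)$ at node $i$ we associate the polynomial
\begin{equation}\label{eq:Q}
Q_\sigma=\prod_{e:\,i(e)=i}\binom{n_e}{X_e}\ \prod_{j<i}\binom{r_j}{R_j}\ \cdot\binom{d-1-q}{d-|X|-|R|}
\end{equation}
in the exponents. Let $Q_\sigma(E)$ be the differential operator obtained from it by replacing each $n_e$ with $E_e=s_e\,\partial/\partial s_e$.

\begin{proposition}\label{prop:formula}
Let $F(s)=H(s\circ t)$, and let $\theta_\sigma$ be the numbers produced by a run of the algorithm on the tape $t$. Then $\widehat H=(\Lambda F)(\one)$, where $\one=(1,\ldots,1)$ and
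\[
\Lambda=\prod_{i=1}^{\ell}\Bigl(1+\sum_{\sigma\ \mathrm{at\ node}\ i}\theta_\sigma\,Q_\sigma(E)\Bigr).
\]
\end{proposition}

\begin{proof}
Evaluate (\ref{eq:Q}) on a trajectory whose move at node $i$ is $(X',R')$. The two products vanish unless $X'\supseteq X$ and $R'\supseteq R$. The last factor is $\binom{d-|X'|-|R'|}{d-|X|-|R|}$, which vanishes unless $|X'|+|R'|\le|X|+|R|$. Thus $Q_\sigma$ equals $1$ if the trajectory contains $\sigma$, and $0$ otherwise.

The operator $E_e$ multiplies the monomial $\prod_es_e^{n_e}$ by $n_e$. Consequently $\Lambda$ multiplies the contribution of a trajectory $\tau$ to $F$ by $\prod_{\sigma\in\tau}(1+\theta_\sigma)$. Setting $s=\one$ gives (\ref{eq:traj}).
\end{proof}

\section{The accuracy of \ep}\label{sec:upper}

\subsection{Development}

Fix $0<\eps\le1$. Let $\mathcal P$ be the real vector space spanned by the constant $1$ and the monomials $\prod_es_e^{n_e}$ of all trajectories, with the norm
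\[
|G|_\eps=\max\{|G(s)| : |s_e-1|\le\eps\mbox{ for all }e\}.
\]
The operators $E_e$ map $\mathcal P$ to itself, and our task is to show that $\Lambda$ is close to the identity. The polynomials in $\mathcal P$ may have very high degree, and a counter may involve very many variables. But their degree \emph{in the variables of any one counter} is small. We can thus apply Markov's inequality~\cite{BE}, which states that a real polynomial $p$ of degree at most $d$ satisfies $\max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|$. Its dimension-free extension to symmetric convex sets is known~\cite{Sar}; the next proof includes the simple version we need.

\begin{proposition}\label{prop:markov}
If $L$ is a counter and $G\in\mathcal P$, then $|L(E)G|_\eps\le(4d^3/\eps)\,|G|_\eps$.
\end{proposition}

\begin{proof}
Write $L=\sum_{e\in U}a_en_e$ with integers $1\le a_e\le d$. Since $L\le d$ on every trajectory, $G$ has total degree at most $d$ in the variables $s_e$, $e\in U$.

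Let $s$ be a point of the cube. Put $z_e=\eps a_es_e/(2d)$ for $e\in U$ and $z_e=0$ otherwise. Then $|z_e|\le\eps$ and
\[
(L(E)G)(s)=\frac{2d}{\eps}\,\nabla G(s)^Tz .
\]
Let $s^{+}$ and $s^{-}$ agree with $s$ outside $U$ and have coordinates $1+z_e$ and $1-z_e$, respectively, in $U$. The segments from $s$ to $s^\pm$ lie in the cube, and $G$ has degree at most $d$ along them. By Markov's inequality,
\[
|\nabla G(s)^T(s^\pm-s)|\le2d^2|G|_\eps .
\]
As $s^+-s^-=2z$, it follows that $|\nabla G(s)^Tz|\le2d^2|G|_\eps$.
\end{proof}

We can now prove the upper bound. No terms of higher order in $u$ are neglected in it.

\begin{proposition}\label{prop:upper}
For every computational graph, tape and seminorm, the Hessian computed by \ep\ satisfies
\[
\|\widehat H-H(t)\|\le\omega_t\bigl(150\sqrt{Tu}\,\bigr),
\]
provided that $150\sqrt{Tu}\le1$. In particular, \ep\ has exponent $1/2$.
\end{proposition}

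\begin{proof}
Expanding the binomial coefficients in (\ref{eq:Q}) writes $Q_\sigma$ as a product of exactly $d$ factors $\pm(L-b)/b'$, where $L$ is a counter, $0\le b\le d-1$ and $b'\ge1$. By Proposition~\ref{prop:markov}, the operator norm of $Q_\sigma(E)$ on $\mathcal P$ is at most $(4d^3+d-1)^d/\eps^d$. Since $|X|+|R|\ge1$, one of the factors has $b=0$. Hence $Q_\sigma(E)$ annihilates constants, and so does $\Lambda-1$.

Choose a linear functional $\lambda$ such that $|\lambda(Z)|\le\|Z\|$ for all $Z$ and $\lambda(\widehat H-H(t))=\|\widehat H-H(t)\|$. The polynomial $G(s)=\lambda(F(s)-F(\one))$ belongs to $\mathcal P$, and $|G|_\eps\le\omega_t(\eps)$. Proposition~\ref{prop:formula} gives $\|\widehat H-H(t)\|=((\Lambda-1)G)(\one)$. Expanding the product that defines $\Lambda$ and using $1+x\le e^x$, we obtain
\begin{equation}\label{eq:master}
\|\widehat H-H(t)\|\le\left[\exp\left(\frac{(4d^3+d-1)^d\,\Theta}{\eps^d}\right)-1\right]\omega_t(\eps),\qquad 0<\eps\le1 .
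\end{equation}
Now take $d=2$ and $\eps=150\sqrt{Tu}$. By (\ref{eq:Theta}), the argument of the exponential is at most $33^2\cdot14/150^2<0.68<\ln2$.
\end{proof}

The remedy for the square root is inexpensive. In double-word arithmetic, a number is stored as the unevaluated sum of two floating-point numbers. Sums and products then cost a bounded number of floating-point operations and have relative error $O(u^2)$~\cite{JMP}.

\begin{corollary}\label{cor:double}
Suppose that (\ref{eq:w}) and (\ref{eq:v}) are carried out in double-word arithmetic, the tape remaining in working precision. Then the result satisfies $\|\widehat H-H(t)\|\le\omega_t(\gamma\sqrt T\,u)$ whenever $\gamma\sqrt T\,u\le1$, where $\gamma$ is an absolute constant. The cost of each update grows by a constant factor.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:upper} with a unit roundoff of order $u^2$.
\end{proof}

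\subsection{Examples}

The loss does occur in IEEE double precision, where $u=2^{-53}$. Let $\eta=2^{-27}$ and
\[
v_1=(1+\eta)v_0,\qquad v_2=v_1-v_0,\qquad f=v_3=\tfrac12v_2^2,
\]
so that $f''=\eta^2$. Relative perturbations of size $u$ in the tape change $f''$ by a relative amount of at most about $6u/\eta<10^{-7}$, so the tape determines seven digits. After nodes $3$ and $2$ have been swept, $w_{00}=w_{11}=1$ and $w_{01}=-1$. At node $1$ the square $(1+\eta)^2$ is rounded to $1+2\eta$, and the algorithm returns
\[
1-2(1+\eta)+(1+2\eta)=0 .
\]
This is the phenomenon behind L\"auchli's example for the normal equations~\cite{Lau}.

Our second example shows that Proposition~\ref{prop:upper} does not hold for every way of applying the chain rule. Connect $k$ blocks in series, each of which makes two copies $b$ and $b'$ of its input and returns $b-b'$. The derivative of this chain is $(1-1)^k$, with sensitivity $O(\eps^k)$, and it becomes a Hessian entry if the output is multiplied by a second variable. Suppose that the weight of the path through all the nodes $b$ is computed as a separate summand. This happens if one adds up the paths one by one, or uses a vertex elimination order that leaves the nodes $b'$ for last. That weight equals $1$, and its rounding error reaches the result undiminished. Hence (\ref{eq:exponent}) forces $\rho\le1/k$, where $k$ is arbitrary.

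\section{A lower bound for Hessian computation}\label{sec:lower}

A Hessian-vector product handles the first example above without any error, so one might hope that some other method has exponent $1$. We now show that no exponent above $1/2$ is possible.

A \emph{division-free straight-line program} is a finite sequence of steps. Each step is an input, a real constant, or the sum, difference or product of two earlier steps, and the last step is the output. There is no restriction on the length. For a fixed graph, the forward and reverse modes, Star, Acyclic, and all vertex, edge and face elimination sequences~\cite{GW} are such programs in the entries of the tape.

We identify a step $g$ with the polynomial it computes. Its adjoint $\bar g$ is the polynomial given by the usual reverse sweep: the output has adjoint $1$, and each operation $g$ contributes $\pm\bar g$ to the adjoint of an operand if it is a sum or difference, and $\bar g$ times the other operand if it is a product. If the operation $g$ commits a relative error $\delta$ and all others are exact, then, as in~\cite{Lin}, the output changes by
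\begin{equation}\label{eq:first}
\delta\,g\,\bar g+O(\delta^2).
\end{equation}
We therefore look for a tape at which the Hessian is insensitive, but some $g\bar g$ is not zero. The operation $g$ is supplied by the next proposition. The identity in its proof is a variant of the one used by Valiant, Skyum, Berkowitz and Rackoff~\cite{VSBR} to reduce the depth of arithmetic circuits. For a set $U$ of input variables, $[g]_U$ denotes the coefficient in $g$ of the product of the variables in $U$.

\begin{proposition}\label{prop:three}
Let a division-free straight-line program compute $P$, and let $V$ be a set of variables with $[P]_V\ne0$. Mark at least two of the variables in $V$. Then there are a multiplication $g=g_1g_2$ and a partition $V=U_1\cup U_2\cup U_3$ into possibly empty parts, each containing at most half of the marked variables, such that
\[
[g_1]_{U_1}\,[g_2]_{U_2}\,[\bar g]_{U_3}\ne0 .
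\]
\end{proposition}

\begin{proof}
Call $U\subseteq V$ \emph{heavy} if it contains more than half of the marked variables. We expand
\[
\sum_{\mathrm{steps}\ g}\ \sum_{U\ \mathrm{heavy}}[g]_U\,[\bar g]_{V\setminus U}
\]
in two ways.

First, express each step through its operands. Inputs and constants contribute nothing, since a heavy set has at least two elements. A step $g=g_1\pm g_2$ contributes $([g_1]_U\pm[g_2]_U)[\bar g]_{V\setminus U}$ for each heavy $U$. A step $g=g_1g_2$ contributes $[g_1]_{U_1}[g_2]_{U_2}[\bar g]_{U_3}$ for each partition of $V$ in which $U_1\cup U_2$ is heavy.

Second, express each adjoint through the contributions it receives. The initial adjoint of the output gives $[P]_V$. Sums and differences give the same terms as before. Products give those of the previous terms in which $U_1$ or $U_2$ is heavy, each exactly once, because two disjoint sets cannot both be heavy.

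Comparing the two expansions, we find
\[
[P]_V=\sum_{g=g_1g_2}\ \sum_{\substack{U_1\cup U_2\ \mathrm{heavy}\\ U_1,\,U_2\ \mathrm{not\ heavy}}}[g_1]_{U_1}[g_2]_{U_2}[\bar g]_{U_3}.
\]
Some term is nonzero. Its set $U_3$ is the complement of a heavy set, so it is not heavy either.
\end{proof}

For $2\times2$ matrices $A$, $B$ and $C$, consider the function of one variable
\begin{equation}\label{eq:hard}
f(x)=\begin{pmatrix}1&x\end{pmatrix}C\,B\,A\begin{pmatrix}x^2\\x\end{pmatrix}.
\end{equation}
We evaluate it with ten unary or binary intermediate nodes: one for $x^2$, two for the product with $A$, two for $z=BA(x^2,x)^T$, two for $y_k=C_{1k}+C_{2k}x$, two for the products $y_kz_k$, and one for their sum. At $x=0$ the tape consists of the twelve entries of $A$, $B$ and $C$, together with constants $0$, $1$ and $2$. The entry $C_{1k}$ appears as the derivative of $y_kz_k$ with respect to $z_k$. The Hessian is the number
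\[
f''(0)=2\tr(CBA).
\]
Write $(a_1,a_2)_\perp=(-a_2,a_1)$. The tapes that will defeat every program are given by
\begin{equation}\label{eq:family}
A=a\,c_\perp^T,\qquad B=b\,a_\perp^T,\qquad C=c\,b_\perp^T,\qquad a,b,c\in\R^2 .
\end{equation}

\begin{proposition}\label{prop:lower}
Let a division-free straight-line program compute $f''(0)$ from the tape of (\ref{eq:hard}), for all $A$, $B$ and $C$. For almost every $(a,b,c)$, the tape $t$ given by (\ref{eq:family}) has the following property. There are constants $\kappa,\kappa'>0$ such that
\[
\omega_t(\eps)\le\kappa'\eps^2\qquad(0\le\eps\le1),
\]
while for every sufficiently small $u$ some admissible rounding errors make the error of the program at least $\kappa u$.
\end{proposition}

\begin{proof}
Zero entries remain zero when the tape is perturbed, so the chain rule gives $H(s\circ t)=2\tr(\widetilde C\widetilde B\widetilde A)$. Here each entry of $A$ and $B$ is multiplied by its own factor $s_e$. The entry $C_{ik}$ is multiplied by three factors: its own, that of the $k$th arc into the final sum, and that of the second derivative of $x^2$ if $i=1$, or of $y_kz_k$ if $i=2$. The first variation of $\tr(CBA)$ is
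\[
\tr(\Delta C\,BA)+\tr(\Delta B\,AC)+\tr(\Delta A\,CB),
\]
and (\ref{eq:family}) implies $BA=AC=CB=0$. This proves the bound on $\omega_t$.

Regard the program as a program in the twelve matrix entries, and apply Proposition~\ref{prop:three} to $V=\{A_{11},B_{11},C_{11}\}$, with all three variables marked. We get a multiplication $g=g_1g_2$ such that each of $g_1$, $g_2$ and $\bar g$ has a nonzero linear part.

The substitution (\ref{eq:family}) sends the twelve variables to twelve distinct quadratic monomials in $(a,b,c)$, up to sign. Thus it sends a polynomial with a nonzero linear part to one with a nonzero quadratic part. It follows that $g\bar g=g_1g_2\bar g$ becomes a product of three nonzero polynomials, and so is nonzero for almost every $(a,b,c)$. Taking $\delta=u$ in (\ref{eq:first}) finishes the proof.
\end{proof}

\begin{corollary}\label{cor:optimal}
No Hessian method given by division-free straight-line programs has an exponent greater than $1/2$. In particular, none is backward stable, and the exponent of \ep\ is optimal.
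\end{corollary}

\begin{proof}
On the tape of Proposition~\ref{prop:lower}, inequality (\ref{eq:exponent}) gives $\kappa u\le\kappa'\gamma^3u^{2\rho}$ for all small $u$.
\end{proof}

Since a countable union of null sets is null, a single tape defeats all programs with rational constants at once. So it does not help to choose the elimination order after inspecting the tape. Nor is the difficulty confined to the tapes (\ref{eq:family}), where $f''(0)=0$. For matrices at a small distance $\eta$ from them the sensitivity is $O(\eps(\eta+\eps))$, while $g\bar g$ stays away from zero by continuity. The error can thus exceed the effect of rounding the tape by a factor of order $1/(\eta+u)$.

\section{Derivatives of higher order}\label{sec:higher}

Let $d\ge2$ now be arbitrary. The tape holds the partial derivatives of the $\phi_i$ of orders $1$ to $d$, and $H(t)$ stands for the tensor of $d$th derivatives of $f$.

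\subsection{Upper bound}

Let $f_i$ be $f$ regarded as a function of $v_{1-n},\ldots,v_i$. Thus $f_\ell=v_\ell$, and $f_{i-1}$ is obtained from $f_i$ by substituting $\phi_i$ for $v_i$. The \emph{reverse mode of order $d$}~\cite{GG,Wang} stores the derivatives $w_K=\partial^Kf_i$ for $1\le|K|\le d$, and passes from $f_i$ to $f_{i-1}$ by Fa\`a di Bruno's formula. This formula expresses the new $w_K$ as a sum of terms (\ref{eq:move}), one for each pair $(X,R)$ with target $K$. For $d=2$ it is (\ref{eq:w})--(\ref{eq:v}). As before, the terms are added one at a time, and $T$ counts the additions executed.

\begin{proposition}\label{prop:upperd}
There is a constant $\gamma_d$, depending only on $d$, such that the reverse mode of order $d$ satisfies
\[
\|\widehat H-H(t)\|\le\omega_t\bigl(\gamma_d\,(Tu)^{1/d}\bigr)
\]
for every graph, tape and seminorm, provided that $\gamma_d(Tu)^{1/d}\le1$.
\end{proposition}

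\begin{proof}
A move at a given node with target $K$ is specified by choosing $R\subseteq K$ and splitting the rest of $K$ into multisets $\alpha(e)$. The number of such moves is therefore bounded in terms of $d$, and each takes at most $d+1$ multiplications. Hence (\ref{eq:traj}) holds with $\Theta\le\beta_dTu$, for some $\beta_d$ depending only on $d$.

The proofs of Propositions~\ref{prop:formula} and~\ref{prop:markov} and of inequality (\ref{eq:master}) used only the form (\ref{eq:move}) of the moves, and were written for general $d$. It remains to take $\gamma_d=(4d^3+d-1)(\beta_d/\ln2)^{1/d}$ in (\ref{eq:master}).
\end{proof}

\subsection{Lower bound}

We need a tape on which $d$ separate cancellations occur, none of which the program has carried out before the multiplication found in Proposition~\ref{prop:three}. To this end we use a chain long enough for the cancellations to be placed after the program is known.

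Let $N=4d-1$. For $2\times2$ matrices $A_k$ and vectors $b_k\in\R^{d-1}$, define a function of $x\in\R$ and $y\in\R^{d-1}$ by
\begin{equation}\label{eq:chain}
f(x,y)=e_1^TM_N(y)\cdots M_1(y)\,e_1x,\qquad M_k(y)=A_k+(b_k^Ty)\,e_1e_1^T,
\end{equation}
where $e_1=(1,0)^T$. We evaluate it from right to left, with $O(d^2)$ unary or binary nodes. Layer $k$ forms $\mu_k=(A_k)_{11}+b_k^Ty$ by a chain of affine nodes, multiplies $\mu_k$ by the first component $z_1$ of the incoming vector, and completes the matrix-vector product with two linear nodes. At the origin every tape entry is $0$, $1$, or an entry of some $A_k$ or $b_k$. Let
\[
P=\frac{\partial^df}{\partial x\,\partial y_1\cdots\partial y_{d-1}}(0,0),
\]
regarded as a polynomial in these entries, and let the seminorm be the absolute value of this derivative.

\begin{proposition}\label{prop:lowerd}
For every division-free straight-line program that computes $P$, there are a tape $t$ of (\ref{eq:chain}) and constants $\kappa,\kappa'>0$ such that $\omega_t(\eps)\le\kappa'\eps^d$ for $0\le\eps\le1$, while for every sufficiently small $u$ some admissible rounding errors make the error of the program at least $\kappa u$.
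\end{proposition}

\begin{proof}
Select one variable from each layer: $p_k=(b_k)_k$ for $k<d$, and $p_k=(A_k)_{11}$ for $k\ge d$. The monomial $p_1\cdots p_N$ has coefficient $1$ in $P$. Identify $p_k$ with its layer $k$, and mark the $3d$ layers $d,\ldots,N$. Proposition~\ref{prop:three} provides a multiplication $g=g_1g_2$ and sets $U_1,U_2,U_3$. Let $U$ be the one with the most marked layers. It has at least a third and at most half of them, so both $U$ and its complement contain at least $d$ marked layers.

We choose $d$ disjoint pairs of layers $(i_\nu,j_\nu)$, each with exactly one member in $U$. The marked layers form an interval that meets both $U$ and its complement, so we can take $(i_d,j_d)=(k,k+1)$ with $k$ and $k+1$ both marked. At least $d-1$ marked layers remain on each side. For $\nu<d$ we take $i_\nu=\nu$, and let $j_\nu$ be an unused marked layer on the other side. Each of $U_1,U_2,U_3$ lies within $U$ or within its complement, so \emph{none of them contains a pair}.

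Next we single out $2d$ more variables:
\[
\xi_\nu=(A_\nu)_{11},\quad \zeta_\nu=(b_{j_\nu})_\nu\quad(\nu<d),\qquad\quad \xi_d=(A_k)_{21},\quad\zeta_d=(A_{k+1})_{12}.
\]
Set all variables other than the $p$'s, $\xi$'s and $\zeta$'s to zero. For $\nu<d$ we then have
\[
M_\nu=(\xi_\nu+p_\nu y_\nu)\,e_1e_1^T,\qquad M_{j_\nu}=(p_{j_\nu}+\zeta_\nu y_\nu)\,e_1e_1^T .
\]
Moreover $M_{k+1}M_k=(p_kp_{k+1}+\xi_d\zeta_d)\,e_1e_1^T$, and $M_j=p_je_1e_1^T$ for every unpaired layer $j$. Consequently
\begin{equation}\label{eq:factor}
P=\prod_{j\ \mathrm{unpaired}}p_j\ \prod_{\nu=1}^d\bigl(p_{i_\nu}p_{j_\nu}+\xi_\nu\zeta_\nu\bigr).
\end{equation}
We make the last $d$ factors vanish by substituting $\zeta_\nu=-p_{i_\nu}p_{j_\nu}/\xi_\nu$.

These substitutions turn every polynomial into a Laurent polynomial in the $p$'s and $\xi$'s. A monomial that contains $\zeta_\nu$ becomes either zero or a monomial containing both $p_{i_\nu}$ and $p_{j_\nu}$. A monomial without any $\zeta_\nu$ becomes zero or stays as it is. Hence the coefficient of $\prod_{j\in U'}p_j$ is unchanged whenever $U'$ contains no pair. Applying this to $U_1$, $U_2$ and $U_3$, we see that $g_1$, $g_2$ and $\bar g$ remain nonzero. We may therefore give the $p$'s and $\xi$'s nonzero real values for which $g\bar g\ne0$. This defines $t$, and (\ref{eq:first}) with $\delta=u$ gives an error of at least $\kappa u$.

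It remains to bound the sensitivity. A perturbed tape is the tape of a program in which the affine nodes have perturbed coefficients and each product $\mu_kz_1$ is replaced by
\[
s\,(A_k)_{11}z_1+s'\bigl(\mu_k-(A_k)_{11}\bigr)z_1 ,
\]
with $s$ and $s'$ among the factors $s_e$. This program again computes a function of the form (\ref{eq:chain}), with each entry of the $A_k$ and $b_k$ multiplied by $1+O(\eps)$. Formula (\ref{eq:factor}) still applies, and each of its last $d$ factors is $O(\eps)$. Thus $\omega_t(\eps)=O(\eps^d)$.
\end{proof}

\begin{corollary}\label{cor:d}
Among the methods for derivatives of order $d$ that are given by division-free straight-line programs, the largest exponent is exactly $1/d$. It is attained by the reverse mode of order $d$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:upperd} gives the exponent $1/d$. On the tape of Proposition~\ref{prop:lowerd}, inequality (\ref{eq:exponent}) gives $u=O(u^{d\rho})$, so $\rho\le1/d$.
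\end{proof}

\section{Conclusions and future research}

The backward stability of AD with respect to the tape is a property of first derivatives only. In the worst case, using $p$ digits of the tape requires about $2p$ digits of working precision for a Hessian, and about $dp$ digits for a derivative of order $d$. For \ep\ and its higher order analogues this many digits, plus $O(\log T)$, are always enough. Other orders of accumulation can be arbitrarily worse. Corollary~\ref{cor:double} gives a simple way of obtaining a sparse Hessian whose accuracy matches the conditioning of its tape.

The lower bounds are statements about the standard model. They do not apply to programs that exploit the discrete structure of floating-point numbers, which is how double-word arithmetic escapes them. They also leave out programs with divisions and general branching. It would be interesting to know whether a pivoted factorization of the matrix $(w_{jk})$ leads to an efficient reverse method with exponent $1$.

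Two further questions remain open. We have determined the power of $u$, but have made no attempt to optimize the constant or the dependence on $T$ in Proposition~\ref{prop:upper}. Finally, for Star and Acyclic we have shown only that the exponent is at most $1/2$. These methods treat the two halves of the gradient graph differently, so the proof of Proposition~\ref{prop:formula} does not carry over, and we do not know whether they attain it.

\end{document}
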